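# Coordination Control with Conditional Normality: The Supremal Sublanguage Can Be Noncomputable, Its Closed Variant Is Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremal conditionally controllable and conditionally normal sublanguage for two subsystems and a regular specification that need not be prefix-closed. This language cannot be computed in general: with four events and one-state plants it can be $\Sigma^1_1$-complete, hence not even arithmetical. Assuming that the coordinator has an observable event, this can happen exactly when the coordinator also has an unobservable event and both subsystems have observable private events. Otherwise the language is regular and computable. If conditional closedness is required as well, the supremal sublanguage is regular and computable for all event sets. Its nonemptiness is 3-EXPTIME-complete when the specification is given by generators of its two local projections.

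## I. Introduction

Supervisory control [1] treats a specification that cannot be achieved by passing to its largest achievable part. Under partial observations the usual choice is the supremal controllable and normal sublanguage, which is regular and computable [2], [3].

Coordination control [4], [5] adapts this scheme to modular systems. It uses one supervisor for a coordinator and one for each subsystem. Under partial observations its target is the supremal conditionally controllable and conditionally normal sublanguage, $\sup\mathrm{cCN}$, introduced in [6]. Komenda, Masopust, and van Schuppen [7] extended this notion to non-prefix-closed specifications and gave sufficient conditions under which a distributed formula computes it.

Later work settled the prefix-closed case by means of an additional supervisor [8] and relaxed the framework [9], [10]. Maximally permissive normal supervisors were obtained locally in [11], under assumptions such as observability of all coordinator events. To our knowledge, the literature does not say whether $\sup\mathrm{cCN}$ is computable, or even regular, in general.

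This paper answers the question with three results.

1. The language $\sup\mathrm{cCN}$ can be $\Sigma^1_1$-complete, and its nonemptiness problem is $\Sigma^1_1$-complete (Theorem 7). Hence no weakening of the conditions of [7] can produce a general algorithm.
2. Suppose that the coordinator has an observable event. Then $\sup\mathrm{cCN}$ is regular and computable for all instances over given event sets if and only if all coordinator events are observable or some subsystem has no observable private event (Corollary 14).
3. Realization by the supervisors of [7] also needs conditional closedness. With this requirement added, the supremal sublanguage is regular and computable for all event sets (Theorem 13). If the specification is given by its local projections, triply exponential time is both sufficient and necessary (Theorem 17).

Undecidability is known for the existence of decentralized supervisors [12]–[14] and for observation consistency [15], and distributed synthesis can be highly undecidable [16]. Our first result concerns a union-closed family, whose unique largest member is itself noncomputable. In this respect it resembles Kunc's theorem on greatest solutions of language equations [17]. Our algorithm builds on state estimates [3], on pruning a graph of control decisions [18], and on the common-information approach [19]. The lower bound uses Stockmeyer's nested counters [20].

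Sections II and III fix the notation and the problem. Section IV proves noncomputability, Section V gives the algorithm, and Section VI shows that its complexity is optimal. Section VII concludes.

## II. Preliminaries

We use the standard notions of [2]. A *generator* $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. The prefix closure of $M$ is $\overline M$, and $\|$ is the synchronous product.

The event set $\Sigma$ has a subset $\Sigma_u$ of uncontrollable events and a subset $\Sigma_o$ of observable events. The projection $Q$ erases the unobservable events, and $Q(s)$ is the *observation* of $s$.

Let $L$ be prefix-closed. A language $M\subseteq L$ is *controllable* with respect to $L$ if $\overline M\Sigma_u\cap L\subseteq\overline M$. It is *normal* with respect to $L$ if $Q^{-1}Q(\overline M)\cap L=\overline M$. We say that $M$ is *CN* if it has both properties, which depends only on $\overline M$. The language $M$ is *$F$-closed* if $M=\overline M\cap F$. All three properties hold for $\emptyset$ and are preserved by arbitrary unions.

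The class $\Sigma^1_1$, whose name is unrelated to our event sets, consists of the sets definable by existential set quantifiers followed by an arithmetical formula. A $\Sigma^1_1$-complete set is not arithmetical [21]. In particular, neither it nor its complement is recursively enumerable.

## III. Coordination Control Framework

Let $G_1$, $G_2$, and the coordinator $G_k$ be generators over $\Sigma_1$, $\Sigma_2$, and $\Sigma_k$, where $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma=\Sigma_1\cup\Sigma_2$. The index $i$ always ranges over $\{1,2\}$. Events outside $\Sigma_k$ are *private*. The projections onto $\Sigma_k$ and $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ are $P_k$ and $P_{i+k}$. We put $\Sigma_{k,o}=\Sigma_k\cap\Sigma_o$ and $O=QP_k$.

A language $K$ is *conditionally decomposable* if $K=P_{1+k}(K)\,\|\,P_{2+k}(K)$. Every product $M_1\|M_2$ of languages $M_i$ over $\Sigma_{i+k}$ has this property. Two local words with the same image under $P_k$ can be interleaved, and therefore

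$$P_k(M_1)=P_k(M_2)\quad\text{implies}\quad P_{i+k}(M_1\|M_2)=M_i .\tag{1}$$

**Definition 1 ([7]).** A language $M\subseteq L_m(G_1\|G_2\|G_k)$ is *conditionally controllable and conditionally normal* if

1. $P_k(M)$ is CN with respect to $L(G_k)$, and
2. each $P_{i+k}(M)$ is CN with respect to $L(G_i)\,\|\,\overline{P_k(M)}$.

It is *conditionally closed* if $P_k(M)$ is $L_m(G_k)$-closed and each $P_{i+k}(M)$ is $(L_m(G_i)\,\|\,P_k(M))$-closed. We admit $M=\emptyset$. ◁

**Problem 2.** An instance consists of $G_1,G_2,G_k$, the sets $\Sigma_u,\Sigma_o$, and a regular specification $K\subseteq L_m(G_1\|G_2\|G_k)$. As in [7], both $K$ and $\overline K$ are conditionally decomposable. The specification is given by generators of $K_i=P_{i+k}(K)$. The task is to compute

- $\sup\mathrm{cCN}$, the largest conditionally controllable and conditionally normal sublanguage of $K$, and
- $\sup\mathrm{cCN}^{\rm cl}$, the largest such sublanguage that is also conditionally closed. ⋄

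We first remove the dependence of the plants on $M$. Put

$$L_k=L(G_k),\quad F_k=L_m(G_k),\quad L_i=L(G_i\|G_k),\quad F_i=L_m(G_i\|G_k).$$

**Definition 3.** A triple $(M_k,M_1,M_2)$ is *consistent* if $M_i\subseteq K_i$, $P_k(M_1)=P_k(M_2)=M_k$, and $M_j$ is CN with respect to $L_j$ for $j=k,1,2$. It is *closed* if each $M_j$ is $F_j$-closed. ◁

Componentwise unions preserve these properties. So there is a greatest consistent triple, and a greatest closed consistent triple.

**Lemma 4.** The language $M_1\|M_2$ equals $\sup\mathrm{cCN}$ for the greatest consistent triple, and $\sup\mathrm{cCN}^{\rm cl}$ for the greatest closed consistent triple.

*Proof.* Let $M\subseteq K$, $M_k=P_k(M)$, and $M_i=P_{i+k}(M)$. Suppose that $M_k$ is CN with respect to $L_k$. Let $s\in\overline{M_i}$, and let $t\in L_i$ satisfy $t\in s\Sigma_u$ or $Q(t)=Q(s)$. Then $P_k(t)\in L_k$ either extends $P_k(s)$ by at most one uncontrollable event or has the same observation as $P_k(s)$. Hence $P_k(t)\in\overline{M_k}$, that is, $t\in L(G_i)\|\overline{M_k}$. So $M_i$ is CN with respect to $L(G_i)\|\overline{M_k}$ if and only if it is CN with respect to $L_i$.

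Similarly, if $M_k$ is $F_k$-closed, then $\overline{M_i}\cap(L_m(G_i)\|M_k)=\overline{M_i}\cap F_i$. Thus the two properties of Definition 1 say that the projections of $M$ form a consistent triple and a closed triple, respectively.

Now $M\subseteq M_1\|M_2$ always holds. Conversely, for any consistent triple, $M_1\|M_2$ is contained in $K_1\|K_2=K$, and by (1) its projections are that triple. The claim follows. ∎

## IV. Noncomputability of the Supremal Sublanguage

In this section we assume that there are four events

$$c\in\Sigma_{k,o},\qquad u\in\Sigma_k\setminus\Sigma_o,\qquad a_i\in(\Sigma_i\cap\Sigma_o)\setminus\Sigma_k\quad(i=1,2).\tag{2}$$

Normality forces a subsystem to keep or discard together all words with one observation. Such words may have different coordinator parts. Each subsystem thereby ties certain coordinator words together, and we make the two families of ties simulate a program.

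### A. Programs and blocks

Fix $d\ge1$ counters and labels $1,\dots,m$. A *configuration* is a pair $(\ell,\mathbf x)$ of a label and a vector $\mathbf x\in\mathbb N^d$. A *pattern* is an expression $\theta=(\ell;t_1,\dots,t_d)$ in which each $t_j$ is one of the terms $0$, $n_j$, $n_j+1$. Substituting $\mathbf n\in\mathbb N^d$ gives a configuration $\theta(\mathbf n)$.

A *program* is a finite set of instructions $\theta\to\eta$, where $\theta$ and $\eta$ are patterns. Its steps are $\theta(\mathbf n)\to\eta(\mathbf n)$ for all $\mathbf n$. A configuration is *live* if an infinite sequence of steps starts in it. For a suitable program, liveness is $\Sigma^1_1$-complete (Lemma 18 in the Appendix).

Give each label $\ell$ a copy $\ell'=\ell+m$, and extend the prime to configurations and patterns. Configurations and their copies are called *vertices*. Let $\iota_\ell=(\ell;n_1,\dots,n_d)$. The *rules* are the following sets of patterns:

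- for subsystem 1, the set $\{\theta,\eta'\}$ for each instruction $\theta\to\eta$, and $\{\iota'_\ell\}$ for each $\ell\le m$;
- for subsystem 2, the sets $\{\iota'_\ell,\iota_\ell\}$ and $\{\iota_\ell\}$ for each $\ell\le m$.

An *$i$-block* is the set of values of the patterns of one rule of subsystem $i$ at one vector $\mathbf n$. Let $W^\infty$ consist of the live configurations and their copies. We need two facts.

**(B1)** The set $W^\infty$ is a union of 1-blocks and also a union of 2-blocks.

**(B2)** Let $W$ be a set of vertices. Suppose that each configuration in $W$ lies in a 1-block contained in $W$, and each copy in $W$ lies in a 2-block contained in $W$. Then $W\subseteq W^\infty$.

Fact (B1) holds because every live configuration has a live successor. In (B2), each configuration $p\in W$ has a successor $q$ with $q'\in W$, and $q'\in W$ always implies $q\in W$. Repeating this gives an infinite sequence of steps.

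### B. The specification

Put $D=d+2$. The *code* of a vertex is the following word with $D$ occurrences of $c$:

$$[\ell,\mathbf x]=u^\ell c\,u^{x_1}c\cdots u^{x_d}c\,c .$$

Number the rules of each subsystem by $1,2,\dots$. For a pattern $\theta=(\ell;t_1,\dots,t_d)$ of rule $\rho$ of subsystem $i$, and for $\mathbf n\in\mathbb N^d$, define the *rule word*

$$u^\ell c\,z_1c\cdots z_dc\,a_i^{\rho}c,\qquad
z_j=\begin{cases}a_i^{n_j}&\text{if }t_j\text{ is }0,\\ (ua_i)^{n_j}&\text{if }t_j\text{ is }n_j,\\ u(ua_i)^{n_j}&\text{if }t_j\text{ is }n_j+1.\end{cases}$$

Its image under $P_k$ is $[\theta(\mathbf n)]$, and its observation is $c\,a_i^{n_1}c\cdots a_i^{n_d}c\,a_i^\rho c$. Hence the rule words that share an observation project onto the codes of exactly one block.

The words of $H_i=(\{a_i,u\}^*c)^D$ are called *heads*. We use two choices of regular sets $B_i\subseteq H_i$.

- In the *plain instance*, $B_i$ is the set of rule words of subsystem $i$.
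- In the *instance pinned at a configuration $p_0$*, we add to $B_1$ all heads that begin with $u$ and project to $[p_0']$.

In both cases let

$$J_i=B_i(uu)^*\ \cup\ (H_i\setminus B_i)\,u(uu)^*\ \cup\ H_iu^*c,\qquad K=J_1\|J_2,\tag{3}$$

where $J_i$ is regarded as a language over $\Sigma_{i+k}$.

Every word of $\overline{J_i}$ becomes a word of $H_iu^*c$ when $c$ is appended until it occurs $D+1$ times. Therefore $\overline K=\overline{J_1}\|\overline{J_2}$, and both $K$ and $\overline K$ are conditionally decomposable. By (1), the condition $M_i\subseteq K_i$ in Definition 3 may be replaced by $M_i\subseteq J_i$.

Each of $G_1,G_2,G_k$ has one state, which is marked and carries self-loops for those of the four events that lie in its event set. Thus $L_i=\{a_i,u,c\}^*$ and $L_k=\{u,c\}^*$. Let $\Sigma_u=\emptyset$.

**Lemma 5.**

(a) For every consistent triple of either instance, the set of vertices $W=\{p\mid[p](uu)^*\cap M_k\ne\emptyset\}$ is contained in $W^\infty$. In the pinned instance, $M_k\neq\emptyset$ implies $p_0'\in W$.

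(b) Suppose that the instance is plain, or pinned at a live configuration. Then there is a consistent triple with

$$M_k=[W^\infty](uu)^*\cup(u^*c)^D u(uu)^*$$

in which $M_i$ contains every rule word of subsystem $i$ whose block lies in $W^\infty$.

*Proof.* (a) By normality, $\overline{M_i}\,u\subseteq\overline{M_i}$. No word of $H_iu^*c$ can be extended in $\overline{J_i}$, so $M_i$ lies in the first two terms of (3). Consequently, a word of $B_i\cap\overline{M_i}$ can be completed in $M_i$ only by an even power of $u$. This gives

$$P_k(B_i\cap\overline{M_i})\subseteq[W].\tag{4}$$

Let $p\in W$. Take $i=1$ if $p$ is a configuration and $i=2$ if it is a copy. Since $P_k(M_i)=M_k$, there is a word $su^{2j}\in M_i$ whose head $s$ projects to $[p]$. The exponent is even, so $s\in B_i$. By the choice of $i$, the word $s$ was not added by pinning, so it is a rule word.

By normality, all rule words with observation $Q(s)$ lie in $\overline{M_i}$. By (4), their block, which contains $p$, lies in $W$. Now (B2) gives $W\subseteq W^\infty$.

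In the pinned instance with $M_k\ne\emptyset$, the set $\overline{M_1}$ contains a head. Erase its letters $u$, and insert those of $[p_0']$ at the beginnings of the corresponding $c$-terminated segments. The result lies in $B_1$ and has the same observation. Normality and (4) give $p_0'\in W$.

(b) Call a head of subsystem $i$ *good* if all words of $B_i$ with the same observation project into $[W^\infty]$. Words added by pinning never prevent this, because $p_0'\in W^\infty$. Put

$$M_i=\{su^j\in J_i\mid s\text{ is a good head},\ j\ge0\}.$$

A word with fewer than $D$ occurrences of $c$ extends to a good head: put more letters $a_i$ into the last segment than any rule number. Moreover, for a good head $s$ and any $j$, one of $su^j$ and $su^{j+1}$ is in $M_i$. Hence $\overline{M_i}$ consists of the words with fewer than $D$ occurrences of $c$ and the words $su^j$ with $s$ good. Membership in this set depends only on the observation, so $M_i$ is normal.

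By (B1), the good heads in $B_i$ project exactly onto $[W^\infty]$. For every $w\in(u^*c)^D$, the head $a_iw$ lies outside $B_i$. It is good because observations of rule words begin with $c$. So $P_k(M_i)$ is the stated language $M_k$ for both $i$.

Finally, $\overline{M_k}$ is the set of words of $L_k$ with at most $D$ occurrences of $c$, so $M_k$ is normal. Controllability is vacuous. ∎

**Example 6.** Take the plain instance for the instructions $(1;n_1+1,n_2+1)\to(1;n_1,n_2)$ and $(1;0,0)\to(1;0,0)$. By Lemmas 4 and 5, $ucu^xcu^ycc\in P_k(\sup\mathrm{cCN})$ if and only if $x=y$. Hence $\sup\mathrm{cCN}$ is not regular. ◁

**Theorem 7.** Fix event sets satisfying (2). Over these event sets,

1. there is an instance of Problem 2 whose language $\sup\mathrm{cCN}$ is $\Sigma^1_1$-complete;
2. deciding whether $\sup\mathrm{cCN}\ne\emptyset$ is $\Sigma^1_1$-complete.

Both statements hold with one-state generators $G_1,G_2,G_k$ and with $\Sigma_u=\emptyset$.

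*Proof.* A word lies in $\sup\mathrm{cCN}$ if and only if it lies in some set $M\subseteq K$ satisfying conditions 1 and 2 of Definition 1. These conditions are arithmetical, so both problems are in $\Sigma^1_1$.

For hardness, use the program of Lemma 18. Given a configuration $p$, take the rule words that project to $[p']$ and belong to the 1-block $\{p'\}$ and to the 2-block $\{p',p\}$. Let $s_p$ be an effectively chosen interleaving of these two words.

In the plain instance, Lemma 5(b) gives $s_p\in\sup\mathrm{cCN}$ if $p$ is live, and Lemma 5(a) gives the converse. In the instance pinned at $p$, the same lemma shows that $\sup\mathrm{cCN}\neq\emptyset$ if and only if $p$ is live. ∎

Since $\Sigma_u=\emptyset$, the theorem also applies to the supremal conditionally normal sublanguage of [7]. The coordinator is the usual $P_k(G_1)\|P_k(G_2)$, and the observer and control consistency assumptions of [7] hold trivially.

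The theorem also excludes convergent approximation schemes. The limit of a computable monotone sequence of regular languages is arithmetical, so it differs from the language in statement 1.

The relaxed framework of [9], [10] drops the condition on $P_k(M)$. Without that condition, the phenomenon appears even for prefix-closed specifications.

**Corollary 8.** There is an instance with a prefix-closed specification $K$ for which the largest $M\subseteq K$ such that each $P_{i+k}(M)$ is CN with respect to $L_i$ is $\Sigma^1_1$-complete.

*Proof.* Let $\Sigma_i=\{a_i,u,c\}$ and $L(G_k)=\{u,c\}^*$. Let $L(G_i)$ consist of the rule words of subsystem $i$ and all words with fewer than $D$ occurrences of $c$. Mark all states and put $K=L(G_1)\|L(G_2)$.

Rule words are maximal in $L_i$. Hence normality of the projections makes $\{p\mid[p]\in P_k(M)\}$ a union of $i$-blocks for both $i$, and (B2) applies.

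Conversely, obtain $M_i$ from $L_i$ by deleting the rule words whose block is not contained in $W^\infty$. These languages are normal, and $P_k(M_1)=P_k(M_2)$ by (B1). By (1), $M_1\|M_2$ satisfies the requirement. So the largest $M$ contains $s_p$ if and only if $p$ is live. Membership in $\Sigma^1_1$ follows as before. ∎

## V. Computation of the Supremal Sublanguages

We now compute $\sup\mathrm{cCN}^{\rm cl}$ for all event sets, and $\sup\mathrm{cCN}$ under the condition

$$\Sigma_k\subseteq\Sigma_o\quad\text{or}\quad\Sigma_1\cap\Sigma_o\subseteq\Sigma_k\quad\text{or}\quad\Sigma_2\cap\Sigma_o\subseteq\Sigma_k.\tag{5}$$

We first show that a subsystem needs only finite information beyond the common observation $O(s)$. We then replace the common observation by finite information as well.

### A. Estimates and plans

Let $\mathcal A_i$ be the product of $G_i\|G_k$ with a complete automaton for $K_i$. It generates $L_i$. The *estimate* $E(s)$ of $s\in L_i$ is the set of states of $\mathcal A_i$ reached by words of $L_i$ with observation $Q(s)$.

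The *local state* $\lambda(s)$ is the pair consisting of the state reached by $s$ and the estimate $E(s)$. It determines whether $s\in K_i$ and whether $s\in F_i$, so we may speak of $K_i$-states and $F_i$-states. For $y=\lambda(s)$ and an event $e$, it also determines whether $se\in L_i$ and, if so, the local state $ye:=\lambda(se)$.

A *choice* is a pair $X=(X_1,X_2)$, where $X_i$ is a set of estimates of subsystem $i$. A *plan* is a sequence $X^0e_1X^1\cdots e_rX^r$ of choices and events whose *label* $v=e_1\cdots e_r$ lies in $Q(L_k)$. The plan *allows* a word $s\in L_i$ if $O(s)=v$ and

$$E(t)\in X_i^{|O(t)|}\quad\text{for every prefix }t\text{ of }s.$$

For $s\in L_i$, this depends only on $Q(s)$.

A consistent triple defines choices $X(v)$ by

$$X_i(v)=\{E(s)\mid s\in\overline{M_i},\ O(s)=v\}.$$

Its *canonical plan* for $v\in Q(\overline{M_k})$ makes the choice $X(v')$ at each prefix $v'$ of $v$. Every word of $\overline{M_i}$ is allowed by a canonical plan. We call $M_i$ *estimate-based* if the canonical plans allow no other word of $L_i$.

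**Lemma 9.** Let $(M_k,M_1,M_2)$ be consistent, and let $V\subseteq\Sigma_{k,o}^*$ be any language. Suppose that $M_i$ is the largest sublanguage of $K_i\cap O^{-1}(V)$ that is CN with respect to $L_i$, or the largest one that is CN and $F_i$-closed. Then $M_i$ is estimate-based.

*Proof.* Let $A\supseteq\overline{M_i}$ be the set of words allowed by canonical plans. It is prefix-closed and normal with respect to $L_i$.

Let $s\in A$. Some $t_0\in\overline{M_i}$ satisfies $O(t_0)=O(s)$ and $E(t_0)=E(s)$. The state reached by $s$ lies in this estimate, so it is also reached by a word $t\in L_i$ with $Q(t)=Q(t_0)$. By normality, $t\in\overline{M_i}$.

We have $\lambda(t)=\lambda(s)$ and $O(t)=O(s)$. These equalities persist when the same word is appended to $s$ and $t$. With $M_i'=A\cap K_i\cap O^{-1}(V)$, it follows that

$$tz\in\overline{M_i}\ \Rightarrow\ sz\in A,\qquad\qquad tz\in M_i\ \Rightarrow\ sz\in M_i'.$$

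The first implication transfers controllability from $M_i$ to $A$. The second gives $\overline{M_i'}=A$. If $M_i$ is $F_i$-closed and $s\in F_i$, then $t\in M_i$ and hence $s\in M_i'$, so $M_i'$ is $F_i$-closed too. By maximality, $M_i'=M_i$, and thus $A=\overline{M_i}$. ∎

**Lemma 10.** In the greatest closed consistent triple, $M_1$ and $M_2$ are estimate-based. If (5) holds, the same is true of the greatest consistent triple.

*Proof.* Consider the closed triple, and put $V=Q(\overline{M_k})$. Let $M_i'\supseteq M_i$ be the largest CN and $F_i$-closed sublanguage of $K_i\cap O^{-1}(V)$. Normality and closedness of $M_k$ give

$$P_k(M_i')\subseteq F_k\cap Q^{-1}(V)=F_k\cap\overline{M_k}=M_k .$$

So $(M_k,M_1',M_2')$ is closed and consistent. Hence $M_i=M_i'$, and Lemma 9 applies.

Now consider the greatest consistent triple. If $\Sigma_k\subseteq\Sigma_o$, then $O=P_k$. Take $V=M_k$, and let $M_i'$ be the largest CN sublanguage of $K_i\cap O^{-1}(V)$. Then $P_k(M_i')=M_k$, and we conclude as before.

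Otherwise, by symmetry, assume $\Sigma_2\cap\Sigma_o\subseteq\Sigma_k$, and put $V=Q(\overline{M_k})$. Since $Q$ and $O$ agree on $L_2$, normality gives $\overline{M_2}=L_2\cap O^{-1}(V)$. In particular, $M_2$ is estimate-based. Let $M_1'$ be the largest CN sublanguage of $K_1\cap O^{-1}(V)$, and put

$$M_k'=P_k(M_1'),\qquad M_2'=K_2\cap P_k^{-1}(M_k').$$

Since $P_k(K_1)=P_k(K_2)$, we have $P_k(M_2')=M_k'$. For $j=k,2$ we have $M_j\subseteq M_j'\subseteq\overline{M_j}$, so the prefix closures agree and $M_j'$ is CN. The new triple is therefore consistent. Hence $M_1=M_1'$, and Lemma 9 applies. ∎

### B. The algorithm

Fix a plan with label $v$, and let $w\in L_k$ satisfy $Q(w)=v$. The *profile* of $w$ is $(q,Y_1,Y_2)$, where $q$ is the state of $G_k$ reached by $w$ and

$$Y_i=\{\lambda(s)\mid s\in L_i\text{ is allowed by the plan and }P_k(s)=w\}.$$

A profile is *accepting* if $Y_i$ contains a $K_i$-state for both $i$.

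Profiles can be updated event by event. Let $e\in\Sigma_k$ be defined at $q$. If $e$ is observable, extend the plan by $e$ and a new choice $X$. Otherwise let $X$ be the last choice of the plan.

The new set $Y_i$ consists of the local states reached from the old one by $e$ followed by private events, where every estimate from the one after $e$ onwards must lie in $X_i$. So the profile of $we$ depends only on the profile of $w$, on $e$, and on $X$. The profile of the empty word is obtained in the same way from the initial local states and $X^0$.

The *node* of a plan with label $v$ consists of its last choice and the set of profiles of all $w\in L_k$ with $Q(w)=v$. If the plan is extended by $eX'$, the new profiles are the updates of the old ones along the words of $e(\Sigma_k\setminus\Sigma_o)^*$. Thus the old node, $e$, and $X'$ determine whether the extension is a plan and, if so, its node. We call this node an *$e$-successor* of the old one.

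Nodes of plans with the empty label are *initial*. Plans correspond exactly to paths from initial nodes in the resulting finite graph. A plan is *inside* a set $\mathcal N$ of nodes if its path stays in $\mathcal N$.

For each $\mathcal N$, define a nondeterministic automaton $\mathcal T_i(\mathcal N)$ over $\Sigma_{i+k}$. Its states, called *tokens*, are the triples $(\nu,\pi,y)$ in which $\nu\in\mathcal N$, $\pi=(q,Y_1,Y_2)$ is a profile of $\nu$, and $y\in Y_i$. A move on an event $e$ for which $ye$ is defined does the following:

- if $e\in\Sigma_{k,o}$, it replaces $\nu$ by an $e$-successor in $\mathcal N$;
- if $e\in\Sigma_k$, it updates $\pi$ using the choice of the resulting node;
- it replaces $y$ by $ye$, whose estimate must belong to the $i$th component of that choice.

A token is initial if it consists of an initial node, the corresponding profile of the empty word, and $\lambda(\varepsilon)$. It is accepting if $\pi$ is accepting and $y$ is a $K_i$-state.

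By induction on $s$, the runs on $s$ correspond to the plans inside $\mathcal N$ that allow $s$. Such a run ends in the token formed by the node of the plan, the profile of $P_k(s)$, and $\lambda(s)$.

**Definition 11.** A set $\mathcal N$ is *viable* if the following hold for every $\nu\in\mathcal N$, every profile $\pi=(q,Y_1,Y_2)$ of $\nu$, and both $i$.

- **(V1)** $Y_i\ne\emptyset$.
- **(V2)** If an uncontrollable $e\in\Sigma_{k,o}$ is defined at $q$, then $\nu$ has an $e$-successor in $\mathcal N$.
- **(V3)** Every token $(\nu,\pi,y)$ of $\mathcal T_i(\mathcal N)$ has a move on each uncontrollable $e$ for which $ye$ is defined.
- **(V4)** From every such token, an accepting token is reachable in $\mathcal T_i(\mathcal N)$.

In the *closed version* we also require:

- **(V5)** If $q$ is marked, then $\pi$ is accepting. Every $F_i$-state in $Y_i$ is a $K_i$-state. ◁

**Lemma 12.** The following statements hold both for viable sets and consistent triples and for their closed versions.

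(a) If $\mathcal N$ is viable, then the languages $M_i$ accepted by $\mathcal T_i(\mathcal N)$ form a consistent triple with $M_k=P_k(M_1)$.

(b) If $M_1$ and $M_2$ are estimate-based in a consistent triple, then the set $\mathcal N$ of nodes of its canonical plans is viable. Every word of $M_i$ is accepted by $\mathcal T_i(\mathcal N)$ along its canonical plan.

*Proof.* (a) Clearly $M_i\subseteq K_i$. A word lies in $P_k(M_i)$ if and only if it has an accepting profile under some plan inside $\mathcal N$. This condition does not depend on $i$, so $P_k(M_1)=P_k(M_2)$.

By (V4), $\overline{M_i}$ is the set of words of $L_i$ allowed by some plan inside $\mathcal N$. Being allowed depends only on the observation, so $M_i$ is normal. It is controllable by (V3).

By (V1), $\overline{M_k}=P_k(\overline{M_i})$ is the set of words of $L_k$ whose observation labels a plan inside $\mathcal N$. So $M_k$ is normal. Its controllability follows from normality for unobservable events and from (V2) for observable ones.

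In the closed version, the first part of (V5) gives $\overline{M_k}\cap F_k\subseteq M_k$. If $s\in\overline{M_i}\cap F_i$, then $P_k(s)\in F_k$. By (V5), every run on $s$ then ends in an accepting token, so $s\in M_i$.

(b) Let $\nu$ be the node of the canonical plan for $v\in Q(\overline{M_k})$, and let $\pi$ be the profile of a word $w\in L_k$ with $Q(w)=v$. Normality gives $w\in\overline{M_k}=P_k(\overline{M_i})$, which proves (V1). Controllability of $M_k$ gives (V2).

Since $M_i$ is estimate-based, every token $(\nu,\pi,y)$ ends the canonical run on some $s\in\overline{M_i}$. This run continues along every extension of $s$ in $\overline{M_i}$. Hence controllability of $M_i$ gives (V3).

For $t\in M_i$, the word $P_k(t)$ is also the projection of a word of $M_{3-i}$. So the canonical run on $t$ ends in an accepting token. This proves (V4) and the last assertion.

Suppose that the triple is closed. If $q$ is marked, then $w\in M_k$, so $\pi$ is accepting. If $y=\lambda(s)$ is an $F_i$-state, then $s\in M_i\subseteq K_i$. This proves (V5). ∎

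**Theorem 13.** For every instance of Problem 2, the language $\sup\mathrm{cCN}^{\rm cl}$ is regular, and a generator for it is computable in triply exponential time. If (5) holds, the same is true of $\sup\mathrm{cCN}$.

*Proof.* Use the appropriate version of Definition 11. Start with all nodes, and repeatedly delete a node that violates a condition. A violation persists when other nodes are deleted, so the procedure ends with the greatest viable set $\mathcal N^*$.

By Lemma 12(a), the automata $\mathcal T_i(\mathcal N^*)$ define a consistent triple, which is closed in the closed version. By Lemmas 10 and 12(b), this triple contains the greatest one, so the two coincide. Regularity follows from Lemma 4.

There are exponentially many local states, doubly exponentially many choices and profiles, and triply exponentially many nodes. The running time is polynomial in these bounds.

It remains to make the automata deterministic without a further exponential. Let $\nu$ be the node of the canonical plan of the greatest triple for $v$, and let $e\in\Sigma_{k,o}$. Every $e$-successor of $\nu$ in $\mathcal N^*$ extends this plan inside $\mathcal N^*$. If there is such a successor, then $ve\in Q(\overline{M_k})$, and all estimates occurring in its profiles belong to $X(ve)$.

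Conversely, if $ve\in Q(\overline{M_k})$, then the node of the canonical plan for $ve$ is such a successor, and all estimates of $X(ve)$ occur in its profiles. So $X(ve)$ is obtained by collecting, for each subsystem, the estimates in the profiles of the $e$-successors of $\nu$ in $\mathcal N^*$.

At every node, keep only the $e$-edge whose choice is this collection, and select an initial node in the same way. The remaining plans are exactly the canonical ones. The automata become deterministic and still accept $M_1$ and $M_2$. Their product is the required generator. ∎

The theorem needs no observer, control consistency, or nonconflictingness assumption beyond those of Problem 2. Complete observation is the special case $\Sigma_o=\Sigma$. Together with Theorem 7, it gives a necessary and sufficient condition.

**Corollary 14.** Fix $\Sigma_1,\Sigma_2,\Sigma_k,\Sigma_o$ with $\Sigma_{k,o}\ne\emptyset$. For the instances of Problem 2 over these event sets, the following are equivalent:

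1. $\sup\mathrm{cCN}$ is always regular;
2. a generator for $\sup\mathrm{cCN}$ can always be computed;
3. nonemptiness of $\sup\mathrm{cCN}$ is decidable;
4. condition (5) holds.

*Proof.* If (5) holds, Theorem 13 gives statements 1–3. Otherwise events as in (2) exist, and Theorem 7 refutes all three. ∎

The closed variant is realized by supervisors.

**Corollary 15.** If $\sup\mathrm{cCN}^{\rm cl}\neq\emptyset$, then one can compute finite-state partial-observation supervisors $S_k,S_1,S_2$, each nonblocking for its own plant, such that

$$L_m(S_1/[G_1\|(S_k/G_k)])\ \|\ L_m(S_2/[G_2\|(S_k/G_k)])=\sup\mathrm{cCN}^{\rm cl}.$$

*Proof.* We argue as in [7, Section V]. A nonempty regular language that is CN with respect to $L(G)$ and is $L_m(G)$-closed is the marked behavior of $G$ under a computable finite-state nonblocking supervisor [2]. Apply this first to $M_k$ and $G_k$, and then to $M_i$ and $G_i\|(S_k/G_k)$. ∎

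Definition 1 does not require the two local closed loops to be nonconflicting, and we do not claim that they are.

## VI. Complexity

The three exponentials come from three alternating quantifiers. Normality of $M_k$ quantifies over all coordinator words, consistency asks for some local word, and normality of $M_i$ quantifies over all words that look like it.

Let $\Gamma$ be an alphabet containing the letters $?$, $0$, and $1$. Let $T$ be the set of nonempty concatenations of the words $?0$ and $?1$ and of letters of $\Gamma\setminus\{?,0,1\}$. Call $V\subseteq T$ *branching* if $v?\in\overline V$ implies $v?0,\,v?1\in\overline V$. Unions of branching sets are branching.

Let $R$ be a language given by a deterministic automaton over $\Gamma\times\Delta_1\times\Delta_2\times\Delta_3$, where the alphabets are nonempty and disjoint. Define

$$U=\{v\in T\mid\forall\alpha\in\Delta_1^{|v|}\ \exists\beta\in\Delta_2^{|v|}\ \forall\gamma\in\Delta_3^{|v|}:\ (v,\alpha,\beta,\gamma)\in R\}.\tag{6}$$

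**Lemma 16.** From the automaton for $R$ one can construct in polynomial time an instance of Problem 2 that satisfies (5) and

$$O(\sup\mathrm{cCN})=O(\sup\mathrm{cCN}^{\rm cl})=V^{\max}\#,$$

where $V^{\max}$ is the largest branching subset of $U$ and $\#$ is a new letter.

*Proof.* Add a letter to $\Delta_3$, and let $R$ contain every word in which this letter occurs. This leaves $U$ unchanged. Classify the events as follows, where $f$ and $h$ are new.

| | observable | unobservable |
|---|---|---|
| in $\Sigma_k=\Sigma_2$ | $\Gamma\cup\{\#\}$ | $\Delta_1\cup\{f\}$ |
| private to subsystem 1 | $(\Delta_1\times\Delta_2)\cup\{h\}$ | $\Delta_3$ |

Let $\Sigma_1=\Sigma$ and $\Sigma_u=\{0,1\}$. Write $\langle v,\alpha,\beta,\gamma\rangle$ for the concatenation of the four-event words $v_t\,\alpha_t\,(\alpha_t,\beta_t)\,\gamma_t$ over $t=1,\dots,|v|$. Let $Z$ be the set of these words with $v\in T$, and let $Z_R\subseteq Z$ consist of those that come from $R$.

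Let $G_1$ be trim with $L_m(G_1)=Z\#\{\varepsilon,hf\}$. Let $G_2=G_k$ be trim with marked language $P_k(Z)\#\{\varepsilon,f\}$. Put

$$K=Z\#\ \cup\ Z_R\#hf .$$

Since $\Sigma_1=\Sigma$, both $K$ and $\overline K$ are conditionally decomposable, and $K_1=K$. Because of the added letter, $K_2=L_m(G_k)$. All generators have polynomial size.

Take a consistent triple and write $O(M_k)=V\#$. Controllability of $M_k$ makes $V$ branching. Let $v\in V$ and $\alpha\in\Delta_1^{|v|}$. The word $v_1\alpha_1\cdots v_{|v|}\alpha_{|v|}\#f\in L_k$ has observation $v\#$, so it lies in $\overline{M_k}$ by normality.

This word is therefore the projection of some $\langle v,\alpha,\beta,\gamma\rangle\#hf\in\overline{M_1}$. By normality of $M_1$, the latter word stays in $\overline{M_1}\subseteq\overline K$ when $\gamma$ is changed arbitrarily. Hence $v\in U$, and $V\subseteq V^{\max}$.

Conversely, let $M_1$ consist of

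- all words $\langle v,\alpha,\beta,\gamma\rangle\#$ with $v\in V^{\max}$, and
- their extensions by $hf$ whenever $(v,\alpha,\beta,\gamma')\in R$ for all $\gamma'$.

A word $s\in L_1$ lies in $\overline{M_1}$ exactly when $O(s)\in\overline{V^{\max}\#}$ and, if $s$ contains $h$, the last condition holds. This depends only on $Q(s)$, so $M_1$ is normal. The same description shows that $M_1$ is $F_1$-closed, and it is controllable because $V^{\max}$ is branching.

Since $V^{\max}\subseteq U$, we have $P_k(M_1)=F_k\cap O^{-1}(V^{\max}\#)$. The prefix closure of this language is $L_k\cap O^{-1}(\overline{V^{\max}\#})$, so it too is CN and $F_k$-closed. With $M_2=M_k=P_k(M_1)$ we obtain a closed consistent triple. Lemma 4 completes the proof. ∎

**Theorem 17.** For instances of Problem 2, nonemptiness of $\sup\mathrm{cCN}^{\rm cl}$ is 3-EXPTIME-complete. So is nonemptiness of $\sup\mathrm{cCN}$ on the class of instances satisfying (5). Moreover, there are instances of size polynomial in $n$ that satisfy (5) and for which every finite automaton for either language has at least $2^{2^{2^n}}$ states.

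*Proof.* The upper bounds are Theorem 13. For hardness, take a machine as in Lemma 19 with an input on which it uses at most $2^{2^n}$ tape cells, where $n$ is polynomial in the input length. We encode its computation paths with suitable separators and with binary digits distinct from the letters $0,1$. Numbers are written with the least significant digit first.

- An *entry* is an $n$-digit *index* followed by one *bit*.
- An *address* is a list of entries with indices $0,\dots,2^n-1$. Its bits form its value.
- A *cell* is an address followed by its content: a tape symbol and, at the head position, the state.
- A machine configuration is a list of cells with address values $0,\dots,2^{2^n}-1$.
- Consecutive configurations are separated by the number $b$ of the move taken. It is written $?b$ after a universal configuration and as a single letter $!_b$ after an existential one.

Let $U$ be the set of encodings of paths from the initial configuration to an accepting halting one. A word belongs to $U$ if and only if it satisfies four conditions.

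1. It has the above syntactic form, apart from the values of indices and addresses, and its first and last configurations have the proper contents. Each address begins with the all-zero index and ends at its first all-one index. Each configuration begins with an all-zero address and ends at its first all-one address.
2. For all consecutive entries of an address and all $j\le n$, the $j$th digit of the second index results from incrementing the first index.
3. For all pairs of entries taken from consecutive cells of a configuration, either their indices differ in some digit $j$, or their bits obey the increment rule. This rule says that the bits differ exactly when all earlier bits of the first address are one.
4. For all pairs of cells taken from consecutive configurations, one of the following holds. Either the content of the second cell is the one prescribed by the first cell, its neighbors, and the move number. Or there are two entries, one in each cell, whose bits differ and whose indices agree in every digit $j$.

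Represent $j$ by one of the first $n$ positions of the word. The conjunction of the four conditions then has the form $\forall^*\exists^*\forall^*$ with a fixed number of position variables. Given these positions, its matrix is checked by a deterministic automaton of polynomial size.

Encode the three blocks of variables as markings $\alpha,\beta,\gamma$ of the word. If some marking is ill-formed, accept when the first such marking is $\alpha$ or $\gamma$, and reject when it is $\beta$. This puts $U$ in the form (6).

If the machine accepts, the paths of an accepting computation tree form a nonempty branching subset of $U$. Conversely, every configuration on a path of a branching subset of $U$ is accepting in the alternating sense. This follows by induction on the length of the longest computation from that configuration. So the machine accepts if and only if $V^{\max}\ne\emptyset$, and Lemma 16 gives both hardness results.

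For the size bound, let $U$ consist of the words $C\,!_0\,C$, where $C$ is a list of $2^{2^n}$ addressed cells with arbitrary binary contents. The same description applies, with condition 1 adapted and with equality of contents in condition 4. The letter $?$ does not occur, so $V^{\max}=U$.

A nondeterministic automaton for $U\#$ needs a separate state at the midpoint for each $C$, hence at least $2^{2^{2^n}}$ states. Applying $O$ to an automaton adds no states, so the bound holds for both supremal languages. ∎

## VII. Conclusion

The supremal conditionally controllable and conditionally normal sublanguage of a regular specification always exists, but it need not be regular or even arithmetical. When the coordinator has an observable event, condition (5) describes exactly the event sets for which it can always be computed. Adding conditional closedness restores regularity for all event sets and yields finite-state supervisors, at a triply exponential cost that is unavoidable in the worst case.

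Two questions remain open here: the classification of event sets when the coordinator has no observable event, and the complexity of the closed variant with several levels of coordinators.

## Appendix

Two classical facts were used above. The first is a form of a known property of unbounded nondeterminism, cf. [22].

**Lemma 18.** There is a program, in the sense of Section IV-A, whose set of live configurations is $\Sigma^1_1$-complete.

*Proof.* Liveness is in $\Sigma^1_1$ by its definition. By Kleene's normal form [21, Chapter 16], there is a decidable predicate $\Phi$ for which the set

$$\{z\mid\exists g\in\mathbb N^{\mathbb N}\ \forall r:\ \Phi(z,\langle g(0),\dots,g(r-1)\rangle)\}$$

is $\Sigma^1_1$-complete.

An instruction can act on counter $j$ as $n_j\to n_j+1$, as $n_j+1\to n_j$, as $0\to0$, or as $0\to n_j$, leaving the other counters unchanged. The first three forms are increment, decrement, and zero test, which simulate any algorithm [23]. The fourth loads an arbitrary number into an empty counter.

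Take a program that keeps $z$ and a finite sequence, initially empty. It repeatedly evaluates $\Phi$, stops if the value is false, and otherwise appends an arbitrary number to the sequence. Its initial configuration for $z$ is live exactly when $z$ belongs to the displayed set. ∎

**Lemma 19 ([24]).** Every language in 3-EXPTIME is accepted by a one-tape alternating Turing machine that uses at most $2^{2^{p(|z|)}}$ cells on input $z$, for some polynomial $p$. One may assume that all computation paths from an initial configuration are finite and that every nonhalting configuration has two successors, numbered $0$ and $1$. ∎
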